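# Convex Generalisation under Edit Distances: Patterns, Complexity and Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern agrees with a distance when it covers every point lying between two covered points, that is, when it is convex. We study the convex sets of unit-cost edit distances over a finite alphabet. For lists under insertions and deletions, every non-empty convex set is a single concatenation of letters, bounded powers of letters and starred subalphabets. Hence the least convex generalisation of any set of examples is one readable pattern. Deciding whether it covers a given word is NP-complete, even for two binary examples. Nevertheless, convex sets can be learned in polynomial time with polynomially many mistakes, using hypotheses that need not be convex. This last result holds for lists and for ordered forests, with or without substitutions.

**keywords:** distance-based generalisation, edit distance, convex hull, lgg, mistake bounds.

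## 1 Introduction

A distance can compare structured objects, but it does not say what they have in common. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [6] asked which patterns can supply this explanation without contradicting the distance. They objected to patterns that cover two examples and miss a point between them, and required the generalisation of two examples to cover all intermediate points.

Their operators for nominal values, numbers and sets meet this objection completely: the sets they return are *convex*. Their operator for lists does not. It generalises $cbc$ and $abcbd$ to $\{*bc*,*cb*\}$, which covers $bc$ and $cb$ but misses the intermediate word $b$. They also observe that this operator fails when substitutions are allowed, and they leave incremental generalisation, nested lists and negative examples as future work.

Instead of choosing a pattern language and testing it against the distance, we ask which language the distance imposes. Suppose that two sessions are recorded as $lax$ and $lbcxss$, and that we repeatedly add every word lying between two words already present. In the limit we obtain
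$$l\,\{a,b,c\}^*\,x\,s^{\le 2}.$$
The distance alone has produced fixed symbols, a free field and a bounded counter. In this paper we prove three main results about such generalisations.

1. *Patterns.* For lists under insertions and deletions, every non-empty convex set is a pattern of this form (Theorem 1). The convex hull is thus a counterpart for lists of Plotkin's lgg [13].
2. *Complexity.* For the same distance, membership in the hull of a finite set is NP-complete. It is NP-hard even to tell whether the hull of two binary words consists only of the words between them or of all binary words (Theorem 2).
3. *Learnability.* For lists and ordered forests, with or without substitutions, the class of all convex sets can be learned incrementally in polynomial time with a polynomial mistake bound (Theorem 3). The learner never computes a hull.

Later work by the same authors [7,8] treats several examples by imposing betweenness on selected pairs of them, within pattern languages fixed in advance. Convex concepts have been studied on explicitly given graphs [17]. In our spaces the graph of instances of bounded size is exponentially large. Stadtländer, Horváth and Wrobel [14] also treat implicitly given spaces, such as the Hamming cube, using efficient hull computations as in the classical closure algorithm [10]. Theorem 2 excludes that route for lists unless P = NP. Edit balls, a different class, were studied in [3].

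Convex sets of lists are also convex for the subsequence order in the sense of [2], so their regularity already follows from Higman's lemma [11]. That argument gives neither a single pattern nor an algorithm. Our patterns resemble the products of [1] and the chain expressions of [4], which were introduced for other purposes. We know of no earlier form of the three results above.

Section 2 fixes the definitions. Sections 3, 4 and 5 prove the three results in turn, and Section 6 lists what remains open.

## 2 Convex Generalisation in Metric Spaces

**Definition 1.** *In a metric space, the interval between $x$ and $y$ is*
$$I(x,y)=\{z: d(x,z)+d(z,y)=d(x,y)\}.$$
*A set $C$ is convex if $I(x,y)\subseteq C$ for all $x,y\in C$. The least convex generalisation, or hull, of $S$ is the intersection $\operatorname{conv}(S)$ of all convex sets containing $S$.*

**Definition 2.** *Let $\Sigma$ be an alphabet of $\sigma$ letters. A list is a word over $\Sigma$. A forest is a finite sequence of ordered trees with node labels in $\Sigma$. A deletion removes a letter or a node, the children of a deleted node taking its place. An insertion is the inverse of a deletion, and a substitution changes one label. The edit distance is the least number of insertions and deletions transforming one object into another. The edit distance with substitutions allows all three operations.*

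We write $|x|$ for the number of letters or nodes of $x$, and $x-p$ for the result of deleting position or node $p$. We write $x\preceq y$ if $x$ is obtained from $y$ by deletions. The following facts hold in all four spaces.

- If $z\in I(x,y)$, then $I(x,z)\subseteq I(x,y)$.
- If $x\preceq y$, then $I(x,y)=\{z:x\preceq z\preceq y\}$.
- Distances are computable in polynomial time, and some shortest transformation performs its deletions first, then its substitutions, then its insertions [15,18].

The first two follow from the triangle inequality and from comparing sizes.

In these spaces, $\Delta$ is a 1-generalisation in the sense of [6] when $I(x,y)\subseteq\Delta(x,y)$ (*Scope*) and every covered object has a covered object at distance one (*No Isolation*). Convexity is Scope imposed on every covered pair.

## 3 Convex Generalisation for the List Data Type

In this section and the next, we work with lists and the distance without substitutions, as in Definition 3 of [6].

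### 3.1 Alignments and Blocks

An *alignment* of $x$ and $y$ is a sequence of columns. Each column holds one letter, assigned to $x$, to $y$ or to both, and the letters assigned to each word spell that word. A column assigned to both is *matched*. An alignment is *optimal* if it has as many matched columns as possible. It then has $d(x,y)$ unmatched columns. A *run* is a maximal factor of equal letters.

**Proposition 1.**

(a) *$z\in I(x,y)$ if and only if $z$ is spelled by all the matched columns and some of the unmatched columns of an optimal alignment of $x$ and $y$.*

(b) *$d(uxv,uyv)=d(x,y)$. Hence, if $C$ is convex, so is $\{x:uxv\in C\}$.*

(c) *If positions $p,q$ lie in different runs of $w$, then $w$ and $w-p-q$ belong to $I(w-p,w-q)$.*

*Proof.* (a) If $z$ is spelled in this way, then $d(x,z)+d(z,y)$ is at most the number of unmatched columns, so $z\in I(x,y)$. Conversely, join optimal alignments of $(x,z)$ and $(z,y)$ along $z$. Let $A$ and $B$ be the sets of positions of $z$ matched to $x$ and to $y$. We obtain an alignment of $x$ and $y$ with $|A\cap B|$ matches, and
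$$d(x,z)+d(z,y)=\bigl(|x|+|y|-2|A\cap B|\bigr)+2\bigl(|z|-|A\cup B|\bigr).$$
If this equals $d(x,y)$, the alignment is optimal and $A\cup B$ contains every position of $z$.

(b) This is the standard fact that equal first or last letters can be matched in an optimal alignment.

(c) The words $w-p$ and $w-q$ are distinct and of equal length, so their distance is at least two. Both are adjacent to $w$ and to $w-p-q$. ∎

In particular, every longest common subsequence of $x$ and $y$ lies in $I(x,y)$.

**Definition 3.** *A block is a set $a^{\le k}=\{\varepsilon,a,\ldots,a^k\}$ with $k\ge0$, or a set $\Gamma^*$ with $\emptyset\ne\Gamma\subseteq\Sigma$. Blocks of the second kind are called starred.*

**Proposition 2.** *The convex sets containing $\varepsilon$ are exactly the blocks.*

*Proof.* A word in $I(x,y)$ uses only letters of $x$ and $y$, and $d(a^i,a^j)=|i-j|$. So blocks are convex.

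Let $K$ be convex with $\varepsilon\in K$. Then $K$ is closed under subsequences. Let $\Gamma$ be the set of letters occurring in $K$. If $|\Gamma|\le1$, then $K$ is a block.

Otherwise we show by induction that $\Gamma^k\subseteq K$. This holds for $k\le1$. For $k\ge2$, every word of $\Gamma^k$ with at least two runs belongs to $K$ by Proposition 1(c). Given $a\in\Gamma$, take $b\in\Gamma\setminus\{a\}$. The word $a^{k-1}ba$ lies between $a^{k-2}ba$ and $a^{k-1}b$, so it belongs to $K$. So does its subsequence $a^k$. ∎

### 3.2 The Pattern Language

Let $m=m_1\cdots m_n$. Every word $u\succeq m$ has a unique factorisation
$$u=g_0(u)\,m_1\,g_1(u)\cdots m_n\,g_n(u)$$
in which $g_i(u)$ avoids the letter $m_{i+1}$ for $i<n$. It comes from the leftmost embedding of $m$ in $u$. We call the displayed occurrences of $m_1,\ldots,m_n$ the *anchors* of $u$, and the words $g_i(u)$ its *gaps*. Deleting a gap letter leaves the anchors and the other gaps unchanged.

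**Definition 4.** *A pattern with base $m$ is a language*
$$P=K_0\,m_1\,K_1\cdots m_n\,K_n,$$
*where each $K_i$ is a block that avoids $m_{i+1}$ if $i<n$. Its size $\|P\|$ is $n$ plus the sum of the bounds $k$ of its finite blocks.*

*If $m\preceq s$ for all $s\in S$, then $P(m,S)$ denotes the pattern with*
$$K_i=\operatorname{conv}\bigl(\{\varepsilon\}\cup\{g_i(s):s\in S\}\bigr).$$

For finite $S$, Proposition 2 makes $P(m,S)$ easy to write down. If all the $i$-th gaps are powers of one letter $a$, with largest exponent $k$, then $K_i=a^{\le k}$. Otherwise $K_i=\Gamma^*$, where $\Gamma$ is the set of their letters.

A pattern $P$ is recognised by a deterministic automaton with at most $\|P\|+2$ states. It records the number of anchors read and, inside a finite block, the length of the current gap.

**Proposition 3.** *If $m\preceq s$ for all $s\in S$, then $S\subseteq P(m,S)\subseteq\operatorname{conv}(S\cup\{m\})$.*

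*Proof.* The first inclusion is immediate. Put $C=\operatorname{conv}(S\cup\{m\})$. The set
$$\{u:m_1\cdots m_i\,u\,m_{i+1}\cdots m_n\in C\}$$
is convex and contains $\varepsilon$. It contains each $g_i(s)$, because the corresponding word lies in $I(m,s)$. Hence it contains $K_i$. Thus $C$ contains every word of the pattern with at most one non-empty gap.

If a word $z$ of the pattern has two non-empty gaps, delete a letter from one or from the other. This gives two distinct shorter words of the pattern, and $z$ lies between them. Induction on length gives $z\in C$. ∎

**Theorem 1.** *Under insertions and deletions, every non-empty convex set of lists is a pattern. Its base and its blocks are unique.*

*Proof.* Let $m$ be a shortest word of the convex set $C$. For $x\in C$, a longest common subsequence of $m$ and $x$ belongs to $C$, so it equals $m$. Hence $m\preceq x$. Proposition 3 now gives $C\subseteq P(m,C)\subseteq C$. The base of a pattern is its unique shortest word, and $K_i$ is the set of $i$-th gaps of its words. ∎

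*Example 1.* The pattern of the introduction is $P(lx,\{lax,lbcxss\})$. Its four parts use disjoint alphabets, so optimal alignments match $l$ and $x$ and treat the parts separately. It is therefore convex, and equals the hull.

In contrast, the hull of $cbc$ and $abcbd$ contains $bc$ and $cb$, hence $b$ and $c$, hence $\varepsilon$. It equals $\{a,b,c,d\}^*$.

The theorem also limits what convex patterns can explain.

**Corollary 1.** *If $\sigma\ge2$, then $\Sigma^*$ is not a finite union of proper convex subsets. Hence every non-constant classifier of lists has a class that is not a finite union of convex sets.*

*Proof.* Only the last block of a pattern can be $\Sigma^*$. Suppose that this happens in a convex pattern with non-empty base $uc$, and take a letter $b\ne c$. The pattern contains $ucb$ and $ubc\in I(uc,ucbc)$. It therefore contains $ub$, contradicting the uniqueness of its shortest word.

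So each block of a proper convex set is finite or misses a letter. Write $\Sigma=\{a_1,\ldots,a_\sigma\}$. Such a block covers only factors of bounded length in the words $(a_1\cdots a_\sigma)^r$. Hence a proper convex set contains only finitely many of these words. ∎

### 3.3 An Efficient Operator

Not every pattern is convex. Still, the original conditions of [6] can be met efficiently by one pattern, for any number of examples, without leaving the hull.

**Proposition 4.** *Given a finite set $S$ of at least two lists, one can compute in polynomial time a pattern $\Delta(S)$ that satisfies No Isolation and*
$$\bigcup_{x,y\in S}I(x,y)\subseteq\Delta(S)\subseteq\operatorname{conv}(S).$$

*Proof.* Let $N$ bound the lengths in $S$, and let $U$ be the union on the left. Its words have length at most $2N$. By Proposition 1(a), $U$ has a nondeterministic automaton of polynomial size: follow an optimal path in an alignment grid, reading each matched letter and optionally each unmatched one.

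Start with some $m\in S$ and $T=\{m\}$. While there is a word $z\in U\setminus P(m,T)$, add it to $T$ and replace $m$ by a longest common subsequence of $m$ and $z$. A product of automata finds such a word in polynomial time.

Throughout, $m\in\operatorname{conv}(S)$, so $P(m,T)\subseteq\operatorname{conv}(S)$. Each round either shortens $m$, or keeps $m$ and enlarges a block. For a fixed base, each block grows at most $2N+\sigma$ times. So there are polynomially many rounds. Finally, every word of the resulting pattern is joined to its base by deletions inside the pattern, which gives No Isolation. ∎

## 4 The Complexity of the Least Generalisation

### 4.1 Certifying the Base

The hull is an infinite closure, so it is not evident that membership is even decidable. We show that its base can be reached by polynomially many short steps.

**Proposition 5.** *Let $C$ be convex, let $m\preceq u$, and suppose that $m,u,u-p\in C$. If the run of $p$ in $u$ contains only anchors, then deleting the anchor $p$ from $m$ gives a word of $C$.*

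*Proof.* We use induction on $|u|$, the case $u=m$ being trivial. Choose a gap position $e$, carrying the same letter as $p$ if possible. Then $u-e\in I(m,u)\subseteq C$. Since $e$ and $p$ lie in different runs, $u-e-p\in C$ by Proposition 1(c).

The run of $p$ in $u-e$ still contains only anchors. Indeed, if $e$ carries the letter of $p$, this run is unchanged. Otherwise no gap contains that letter. So the induction hypothesis applies to $u-e$. ∎

For a fixed base $m$, call a step between $u$ and $u-p$ *regular* if $m\preceq u$ and the run of $p$ contains a gap letter. The two ends of a regular step both contain $m$, and they differ by one letter in one gap.

**Proposition 6.** *If a pattern $P$ is not convex, then two words of $P$ of length $O((\|P\|+1)^2)$ are joined by a shortest path with an irregular step.*

*Proof.* Suppose first that two starred blocks $K_i,K_j$ share a letter $a$. Insert $a^{n+1}$ into gap $i$ of the base, or into gap $j$. The two resulting words are at distance at most $2n$, whereas a path of regular steps between them needs at least $2n+2$ steps. So we may assume that the starred blocks have disjoint alphabets.

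A *restriction* of $P$ is obtained by replacing some blocks, possibly none, by $\{\varepsilon\}$. Choose a restriction $Q$, words $x,y\in Q$ and a word $z\in I(x,y)\setminus Q$, with $|x|+|y|$ minimal. From now on, $K_i$ denotes a block of $Q$.

A shortest path from $x$ to $y$ through $z$ has an irregular step. Otherwise it would induce paths from $g_i(x)$ to $g_i(y)$ of total length
$$d(x,y)\le\sum_i d(g_i(x),g_i(y)).$$
All of these would be shortest paths. Since blocks are convex, we would get $z\in Q$.

It remains to bound the lengths. Fix an optimal alignment spelling $z$ as in Proposition 1(a). Call a letter of $x$ or $y$ *starred* if it lies in a gap whose block is starred.

We claim that no column matches two starred letters. Such letters would lie in gaps with the same index $i$. Cutting at this column gives
$$x=x'cx'',\qquad y=y'cy'',\qquad z=z'cz'',$$
with $z'\in I(x',y')$ and $z''\in I(x'',y'')$. Put
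$$Q'=K_0m_1\cdots m_iK_i,\qquad Q''=K_im_{i+1}\cdots m_nK_n,\qquad v=m_{i+1}\cdots m_n.$$
The restriction $Q'v$ contains $x'v$ and $y'v$, which are shorter than $x$ and $y$. By minimality it contains $z'v$, so $z'\in Q'$. Similarly, prefixing $m_1\cdots m_i$ shows that $z''\in Q''$. Since $K_icK_i\subseteq K_i$, we obtain $z\in Q$. This contradiction proves the claim.

At most $2\|P\|$ columns contain a letter that is not starred. Every other column is an unmatched starred letter; call it *free*. Removing free columns leaves an optimal alignment of two words of $Q$. By minimality, every free column is therefore used in $z$.

Moreover, there are no $\|P\|+2$ consecutive free columns. Otherwise the automaton of $Q$ would repeat a state while reading them in $z$, and removing the loop would give a smaller counterexample. So the alignment has at most $2\|P\|+(2\|P\|+1)(\|P\|+1)$ columns. ∎

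**Proposition 7.** *Given a finite non-empty set $S$ and a word $z$, deciding whether $z\in\operatorname{conv}(S)$ is in NP. Moreover, $\operatorname{conv}(S)=P(m,S)$, where $m$ is the shortest word of the hull.*

*Proof.* Successive longest common subsequences give a word $m\in\operatorname{conv}(S)$ that is a subsequence of every example. For any such word, $S\subseteq P(m,S)\subseteq\operatorname{conv}(S)$, and $\|P(m,S)\|$ is polynomial in the input size.

If $P(m,S)$ is convex, it is the hull. Otherwise Proposition 6 supplies a shortest path of polynomial size, inside the hull, with an irregular step. At the first irregular step, the longer word contains $m$. Proposition 5 then identifies a letter whose deletion from $m$ gives another word of the hull.

A certificate lists at most $|m|$ such paths, each shortening the current base. The verifier checks them and then tests $z\in P(m,S)$ for the final base. If $m$ is shortest in the hull, no further shortening is possible, which proves the last assertion. ∎

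### 4.2 Chains

For hardness we use the words
$$m=1^M,\qquad w=0^{w_0}10^{w_1}1\cdots10^{w_M}.$$
A word $x\in I(m,w)$ is given by numbers $x_p\le w_p$ of zeros at the *sites* $p=0,\ldots,M$. The difficulty will be to divide the zeros of $w$ between two words that align well. This is reminiscent of unshuffling a square [5], although we do not use that result.

**Definition 5.** *A chain is a sequence of pairs of sites $(p_1,q_1),\ldots,(p_r,q_r)$, non-decreasing in both coordinates. Its offsets are $\delta_k=q_k-p_k$, with $\delta_0=\delta_{r+1}=0$. Its variation and its gain are*
$$V=\sum_{k=0}^{r}|\delta_{k+1}-\delta_k|\qquad\text{and}\qquad 2r-V.$$
*It is admissible if each site $p$ occurs at most $w_p$ times, always in the same coordinate.*

**Proposition 8.** *Suppose that $w_p>0$ for some $0<p<M$. If every non-empty admissible chain has negative gain, then $I(m,w)$ is convex. Otherwise $\operatorname{conv}\{m,w\}=\{0,1\}^*$.*

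*Proof.* Let $x,y\in I(m,w)$. The matched zeros of an alignment form a chain using each site $p$ at most $x_p$ times in the first coordinate and at most $y_p$ times in the second. Every such chain arises from an alignment.

Between consecutive pairs of the chain, and at its two ends, the numbers of ones in $x$ and $y$ differ by $|\delta_{k+1}-\delta_k|$. So the best alignment with a given chain has $V$ unmatched ones and $\sum_p(x_p+y_p)-2r$ unmatched zeros. Optimal alignments therefore correspond to chains of maximum gain.

Assume the first alternative, and put $\mu=\sum_p\min(x_p,y_p)$. Matching zeros only at equal sites gives gain $2\mu$, so an optimal chain has $2r-V\ge2\mu$. For each $p$, consider the pairs with first coordinate $p$ and those with second coordinate $p$, and discard the smaller collection. At most $\mu$ pairs are discarded in total, and the variation does not increase. What remains is admissible and has non-negative gain, so it is empty.

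Hence $r\le\mu$ and $V=0$. Every optimal alignment thus matches all the ones. Each word of $I(x,y)$ then has between $x_p$ and $y_p$ zeros at site $p$. So $I(m,w)$ is convex.

Now suppose that some non-empty admissible chain has non-negative gain, and put $C=\operatorname{conv}\{m,w\}$. Let $x_p$ and $y_p$ be the multiplicities of $p$ in its two coordinates. For these words $x,y$, a chain of maximum gain can be chosen non-empty. Its offsets are non-zero, since $x_py_p=0$ for all $p$. So some optimal alignment leaves a one of $x$ unmatched, and deleting this one gives a word of $C$. All the ones of $x$ are anchors, so Proposition 5 gives $1^{M-1}\in C$.

Take $0<p<M$ with $w_p>0$. The words $1^{p-1}01^{M-p}$ and $1^p01^{M-p-1}$ lie between $1^{M-1}$ and $w$. Hence $C$ contains a pair of the form $u01v,\ u10v$. Choose such a pair with $|uv|$ minimal. Then $C$ contains $u0v$ and $u1v$, hence $uv$, and hence $u\{0,1\}^*v$ by Propositions 1(b) and 2.

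If $u=u'c$ and $b$ is the other letter, then $C$ contains $u'cbv$ and $u'bcv\in I(u'cv,u'cbcv)$. This contradicts minimality. So $u$ is empty, and symmetrically so is $v$. ∎

### 4.3 The Reduction

**Definition 6.** *A layered formula is a set of clauses with one or two literals, together with the following layout. Each variable $v$ has a level in $\{1,\ldots,\ell\}$ and three slots $\alpha(v)<\beta(v)<\gamma(v)$. Each clause has one slot. The slots are distinct and numbered $1,\ldots,R$. Moreover:*

1. *the intervals $[\alpha(v),\gamma(v)]$ of variables on the same level are disjoint;*
2. *the slot of a clause lies between $\alpha(v)$ and $\beta(v)$ for each of its variables $v$;*
3. *the two variables of a binary clause lie on consecutive levels.*

**Proposition 9.** *It is NP-hard to decide whether at least $t$ clauses of a layered formula can be satisfied, with the layout written in unary.*

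*Proof.* Vertex cover is NP-complete for planar graphs [9]. Every planar graph has a visibility representation with polynomially bounded integer coordinates, computable in polynomial time [16]. In it, vertices are disjoint horizontal segments. Each edge is a vertical segment joining the segments of its ends and meeting no other vertex segment.

Introduce a variable $x_u$ and a unit clause $x_u$ for each vertex $u$. For an edge $uv$, introduce variables $y_1,\ldots,y_k$ at the integer points in its interior, with clauses
$$x_u\to y_1,\quad y_1\to y_2,\quad\ldots,\quad y_k\to\neg x_v.$$
If $k=0$, use the single clause $x_u\to\neg x_v$. The least number of these clauses that fail is one if $x_u$ and $x_v$ are both true, and zero otherwise. So we are minimising the number of false vertices plus the number of edges with two true ends. This minimum is the vertex cover number.

Take ordinates as levels. For a variable with horizontal extent $[a,b]$, possibly a point, place its slots at $a-\frac14$, $b+\frac14$ and $b+\frac12$. Place an edge clause at the abscissa of its edge, and a unit clause at an abscissa of its vertex. Number the slots from left to right, breaking ties arbitrarily. Conditions 1–3 hold. ∎

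Take a layered formula with $s$ clauses and $\nu$ variables, and let $1\le t\le s$. We define $w$ by placing *marks* at certain sites. The value $w_p$ is the weight of the mark at $p$, or zero if there is none. Put $h=2s+2$.

**Light marks.** Let $v$ be a variable on level $i$. Each of its three slots, and the slot of each clause containing it, receives a mark in row $i$ and a mark in row $i+1$. These two marks form a *link* of $v$. The two links of a binary clause share their middle mark. Weights and *heights* are as follows.

| Slot of the link | Weight of each mark | Height |
|---|---|---|
| $\alpha(v)$ or $\beta(v)$ | $h/2$ | $h$ |
| $\gamma(v)$ | $h$ | $0$ |
| clause with the literal $v$ | $1$ | $h$ |
| clause with the literal $\neg v$ | $1$ | $0$ |

Let $W\ge4h\nu+2s$ be the total weight of the light marks, and put
$$D=2W,\qquad L=2RD,\qquad M=(\ell+9)L,\qquad \tau=t+h\nu.$$
The mark in row $i$ and slot $j$ is placed at site
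$$(i+3)L+jD+\eta,$$
where $\eta\in\{0,h,2h\}$ is the sum of the heights of the links of slot $j$ ending in rows up to $i$. Thus the offset of a link is $L$ plus its height.

**Heavy marks.** Sites $0$ and $L$ receive weight $L/2$. Sites $M-L$ and $M$ receive weight $L/2-\tau$, which is positive. We call these the two *heavy couples*.

All the parameters are polynomially bounded. Any two marks are more than $W$ apart. A heavy mark is more than $3L$ away from every mark outside its couple. When links are sorted by level and then by slot, they increase in both coordinates. The links of each variable are then consecutive, in the order $\alpha$, clause links, $\beta$, $\gamma$.

**Proposition 10.** *There is a non-empty admissible chain of non-negative gain if and only if $t$ clauses can be satisfied.*

*Proof.* Given an assignment, choose $t$ satisfied clauses and the link of one true literal in each. Add the following pairs, each as many times as its weight allows: both heavy couples, all $\gamma$-links, and the $\alpha$- and $\beta$-links of the true variables. This chain is admissible.

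The heavy couples contribute $2(L-\tau)$ to $2r$, and reaching offset $L$ and returning costs $2L$. The $\alpha$- and $\beta$-links of a true variable contribute $2h$, which equals the additional variation due to that variable. A false variable causes no variation. So the gain is
$$2(L-\tau)-2L+2h\nu+2t=0.$$

Conversely, take a non-empty admissible chain with $V\le2r$. Admissibility bounds $2r$ by the total weight of the marks used. Hence, for every $k$,
$$2|\delta_k|\le V\le2r\le2L+W.$$
In particular, a heavy mark can be paired only within its couple.

The offsets of an admissible chain are non-zero, so $V>2W$, and some heavy couple must be used. This gives $V\ge2L$. One couple and all the light marks weigh at most $L+W<2L$, so both couples are used. They form the beginning and the end of the chain. Their offsets have the same sign, since otherwise $V\ge4L$. Exchanging the coordinates if necessary, we may assume that both offsets equal $L$.

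Write $V=2L+V'$. Then $V'\le W$, so every offset is within $W/2$ of $L$. A light pair going from row $i$, slot $j$ to row $i'$, slot $j'$ has
$$\delta-L=D\bigl(2R(i'-i-1)+j'-j\bigr)+\eta'-\eta.$$
Since $D>W/2+2h$, the integer multiplying $D$ is zero. As $|j'-j|<R$, we get $i'=i+1$ and $j'=j$. Thus every light pair is a link.

Let $r'$ be the number of light pairs. The quantity $V'$ is the variation of their sequence of heights, starting and ending at zero. There are at most $L-\tau$ heavy pairs, so
$$2r'-V'\ge2\tau=2t+2h\nu. \tag{1}$$

We may assume that every $\gamma$-link occurs $h$ times. Indeed, inserting $h$ copies of a missing one adds $2h$ to $2r'$ and at most $2h$ to $V'$, and repeating an existing one adds no variation. The height now returns to zero after each variable. Therefore
$$2r'-V'=2h\nu+2c+\sum_v e_v. \tag{2}$$
Here $c$ counts the clause links used, and $e_v$ is twice the number of copies of the $\alpha$- and $\beta$-links of $v$, minus the variation due to $v$.

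If $v$ uses no link of height $h$, then $e_v=0$. Otherwise its variation is at least $2h$, so $e_v\le0$. Suppose that $v$ uses clause links of both heights. If it also uses both its $\alpha$-link and its $\beta$-link, its variation is at least $4h$. If not, these links contribute at most $h$. In either case $e_v\le-h$.

Each clause supplies at most one link, because the middle mark of a binary clause has weight one. So $2c\le2s<h$. By (1) and (2), no variable uses clause links of both heights, and $c\ge t$. Make a variable true exactly when it uses a clause link of height $h$. This satisfies at least $t$ clauses. ∎

**Theorem 2.** *For lists under insertions and deletions, deciding whether a word belongs to the hull of a finite set is NP-complete over every alphabet with at least two letters. Given binary words $m\preceq w$ with $m\neq\varepsilon$, it is NP-hard to distinguish between*
$$\operatorname{conv}\{m,w\}=\{0,1\}^*\qquad\text{and}\qquad\operatorname{conv}\{m,w\}=I(m,w).$$

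*Proof.* Membership in NP is Proposition 7. Propositions 8–10 give the hardness of the distinction, and $\varepsilon$ belongs to the hull in the first case only. Further letters change nothing, because $\{0,1\}^*$ is convex. ∎

Consequently, it is coNP-complete to decide whether some convex set covers two given positive examples and excludes one given negative example.

## 5 Learning Convex Sets of Lists and Forests

We now consider all four distances of Definition 2. The aim is to show that a convex set is determined by a few simple variations of one prototype.

### 5.1 Elementary Variations

**Definition 7.** *A strip in a list is a factor. A strip in a forest is either a sequence of consecutive sibling leaves, or a downward path in which each node after the first is the only child of its predecessor.*

*The set $E(m)$ of elementary variations of $m$ consists of:*

1. *the objects $m-p$;*
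2. *the objects obtained from $m$ by at most one substitution, followed by the insertion of a strip with labels $a^ib^j$, where $a,b\in\Sigma$ and $i,j\ge0$.*

*For the distances without substitutions, item 2 allows no substitution and requires $j=0$.*

The *shape* of a forest is the forest without its labels. We encode it by its balanced word of brackets. The place of an inserted strip is determined by two positions in this word. Hence, if $|m|\le N$ and $N\ge1$, then $E(m)$ has $O(\sigma^3N^5)$ members of size at most $2N$, and they can be listed in polynomial time.

**Proposition 11.** *Let $u$ precede $v$ in the preorder of a forest $z$. If $z-u$ and $z-v$ have the same shape, then the nodes from $u$ to $v$ in preorder form a strip.*

*Proof.* If $v$ descends from $u$, write the bracket word of the subtree of $u$ as $[A[B]C]$, where $[B]$ is the subtree of $v$. The hypothesis gives $A[B]C=[ABC]$. Comparing prefixes shows that $A$ consists of opening brackets. Comparing suffixes shows that $C$ consists of closing brackets. So the nodes from $u$ to $v$ form a path of only children.

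Otherwise the relevant factor is $[A]G[B]$, and $AG[B]=[A]GB$. Then $A$ is a prefix of $[A$, so it consists of opening brackets. Being balanced, it is empty. Symmetrically, $B$ is empty. Now $G$ commutes with $[\,]$, so it is a power of $[\,]$. The nodes are therefore consecutive sibling leaves. ∎

**Proposition 12.** *If $I(m,z)$ contains no object $m-p$, then $z\in\operatorname{conv}(E(m)\cap I(m,z))$.*

*Proof.* We use induction on $d(m,z)$, noting that $m\in E(m)$. By the hypothesis, some shortest transformation of $m$ into $z$ consists of substitutions at distinct nodes, followed by the insertion of a set $U$ of nodes. For each operation $e$, let $z_e$ be obtained from $z$ by undoing only $e$. Then $z_e$ is adjacent to $z$ and belongs to $I(m,z)$. Since $I(m,z_e)\subseteq I(m,z)$, induction places $z_e$ in the required hull.

If $d(z_e,z_f)=2$ for some $e,f$, then $z\in I(z_e,z_f)$ and we are done. So suppose that all these distances are at most one. We show that $z\in E(m)$.

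Objects of equal size at distance at most one have the same shape and differ in at most one label. Without substitutions, they are equal. It follows that the transformation has at most one substitution. If $|U|\le1$, we are done.

Otherwise let $u$ and $v$ be the first and last members of $U$, in preorder for forests. The nodes from $u$ to $v$ form a strip containing $U$. This is trivial for lists and follows from Proposition 11 for forests. Let its labels be $c_1\cdots c_r$. In the corresponding places, $z-u$ has labels $c_2\cdots c_r$ and $z-v$ has labels $c_1\cdots c_{r-1}$. So the labels change at most once along the strip, and not at all if substitutions are excluded.

The strip thus reads $a^kb^l$. The result of deleting some of its nodes depends only on the word formed by the remaining labels. Hence deleting $U$ has the same effect as deleting a contiguous part of the strip reading $a^ib^j$. This shows that $z\in E(m)$. ∎

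### 5.2 An Incremental Learner

In the mistake-bound model [12], instances arrive in an arbitrary order. The learner predicts whether each one belongs to an unknown set and is then told the answer.

**Theorem 3.** *Consider lists or ordered forests under unit-cost edit distance, with or without substitutions.*

(a) *If $m$ is an element of minimum size in a convex set $C$, then*
$$z\in C\iff E(m)\cap I(m,z)\subseteq C.$$

(b) *There is a learner that, for every convex target and every sequence of instances of size at most $N$, where $N\ge1$, makes $O(\sigma^3N^6)$ mistakes. It never accepts a negative instance, and it uses time polynomial in $N$ and $\sigma$ per instance.*

*Proof.* (a) The forward implication is convexity. For the converse, no $m-p$ belongs to $C$, so none belongs to $I(m,z)$. Proposition 12 gives $z\in C$.

(b) The learner rejects until it meets a positive instance, which becomes its prototype $m$. It stores the set $S$ of positive instances on which it has erred. After each addition to $S$, it replaces $m$ by $m-p$ for as long as there are $p$ and $s\in S$ with $m-p\in I(m,s)$. It then puts
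$$J=E(m)\cap\bigcup_{s\in S}I(m,s),\qquad H=\{z:E(m)\cap I(m,z)\subseteq J\},$$
and accepts exactly the members of $H$.

At all times $m\in\operatorname{conv}(S)$, so $J\subseteq\operatorname{conv}(S)$. No $m-p$ belongs to $J$. Proposition 12 therefore gives
$$S\subseteq H\subseteq\operatorname{conv}(S).$$
In particular, no negative instance is accepted.

Each later mistake either shortens $m$, or keeps $m$ and strictly enlarges $J$. The first event happens at most $N$ times. All the intervals involved consist of objects of size at most $2N$, so $|J|=O(\sigma^3N^5)$. This proves the mistake bound. Predictions and updates require only listing elementary variations and computing distances, so they take polynomial time. ∎

For forests, the same argument gives a readable description when substitutions are excluded.

**Corollary 2.** *Under insertions and deletions, every non-empty convex set $C$ of forests has the form*
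$$\{z: m\preceq z,\ f_1\not\preceq z,\ \ldots,\ f_r\not\preceq z\},$$
*where $r=O(\sigma(|m|+1)^2)$ and each $f_k$ is $m$ with one strip of equally labelled nodes inserted.*

*Proof.* Let $m$ have minimum size in $C$. A shortest transformation from $m$ to a member $z$ of $C$ cannot start with a deletion, so $m\preceq z$. For each place, kind of strip and letter, forbid the shortest such insertion that leaves $C$, if there is one.

A member $z$ of $C$ contains no forbidden forest $f_k$, since otherwise $f_k\in I(m,z)\subseteq C$. Conversely, if $m\preceq z$ and $z$ contains no forbidden forest, then $E(m)\cap I(m,z)\subseteq C$. Theorem 3(a) gives $z\in C$. ∎

## 6 Conclusions

For lists under insertions and deletions, the distance determines its own pattern language. Every non-empty set of examples has a least convex generalisation, which is a single pattern and does not depend on the order of the examples. Computing it exactly is NP-hard. Generalisation and learning remain feasible, however. One efficiently computable pattern meets the conditions of [6] for all pairs of examples, and convex concepts can be learned incrementally even with substitutions and with lists nested to any depth.

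Theorems 1 and 2 concern lists without substitutions. We have not determined the complexity of hull membership for the other three distances. It also remains open whether Theorem 3 extends to weighted edit operations or to unordered trees.

## References

1. P. A. Abdulla, A. Collomb-Annichini, A. Bouajjani, and B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. *Formal Methods in System Design*, 25(1):39–65, 2004.
2. T. Ang and J. Brzozowski. Languages convex with respect to binary relations, and their closure properties. *Acta Cybernetica*, 19(2):445–464, 2009.
3. L. Becerra-Bonache, C. de la Higuera, J.-C. Janodet, and F. Tantini. Learning balls of strings from edit corrections. *Journal of Machine Learning Research*, 9:1841–1870, 2008.
4. G. J. Bex, F. Neven, T. Schwentick, and K. Tuyls. Inference of concise DTDs from XML data. In *VLDB*, 2006.
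5. S. Buss and M. Soltys. Unshuffling a square is NP-hard. *Journal of Computer and System Sciences*, 80(4):766–776, 2014.
6. V. Estruch, C. Ferri, J. Hernández-Orallo, and M. J. Ramírez-Quintana. Distance based generalisation. In *Inductive Logic Programming*, pages 87–102. Springer, 2005.
7. V. Estruch, C. Ferri, J. Hernández-Orallo, and M. J. Ramírez-Quintana. Generalisation operators for lists embedded in a metric space. In *Approaches and Applications of Inductive Programming (AAIP 2009)*. Springer, 2010.
8. V. Estruch, C. Ferri, J. Hernández-Orallo, and M. J. Ramírez-Quintana. Bridging the gap between distance and generalization. *Computational Intelligence*, 30(3), 2014.
9. M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.
10. D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.
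11. G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society (3)*, 2:326–336, 1952.
12. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.
13. G. Plotkin. A note on inductive generalization. *Machine Intelligence*, 5:153–163, 1970.
14. E. Stadtländer, T. Horváth, and S. Wrobel. Learning weakly convex sets in metric spaces. In *ECML PKDD*, 2021. Extended version: arXiv:2105.06251.
15. K.-C. Tai. The tree-to-tree correction problem. *Journal of the ACM*, 26(3):422–433, 1979.
16. R. Tamassia and I. G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete & Computational Geometry*, 1:321–341, 1986.
17. M. Thiessen and T. Gärtner. Online learning of convex sets on graphs. In *ECML PKDD*, 2022.
18. R. A. Wagner and M. J. Fischer. The string-to-string correction problem. *Journal of the ACM*, 21(1):168–173, 1974.
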